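# A SHORT PROOF OF CONSISTENCY FOR THE CLASSIFICATION OF COMPONENTS OF A MIXTURE

Claude

*Autonomous unpublished manuscript*

UDC 519.21

ABSTRACT. We study a classifier that is learned from a mixture with varying concentrations and uses a single linear index of the observation. The direction of the index and the decision rule are both chosen by means of weighted kernel density estimators. A theorem of O. V. Sugakova states that the probability of error of this classifier tends to the least value attainable with a linear index. We give a short proof, based on rounding and Hoeffding's inequality. It applies to arbitrary densities of the components and an arbitrary probability density as the kernel, and requires of the bandwidth only that $\sigma_N\to0$ and $N\sigma_N\to\infty$. It also yields an exponential bound and almost sure convergence.

2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62G07.

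*Key words and phrases.* Mixture with varying concentrations, linear index, empirical Bayes classifier, kernel estimator, Hoeffding's inequality.

## 1. INTRODUCTION

Suppose that an individual belongs to one of $M$ classes and that its class has to be guessed from a vector $\xi\in\mathbf R^d$, which has an unknown density $h_k$ in class $k$. The learning sample $X=(\xi_1^N,\dots,\xi_N^N)$ consists of independent vectors without class labels. All that is known is the probability $w_{j,N}^k$ that observation $j$ comes from class $k$, so that $\xi_j^N$ has the density

$$\sum_{k=1}^M w_{j,N}^k\,h_k(y),\qquad y\in\mathbf R^d .$$

This model is called a mixture with varying concentrations.

An empirical Bayes classifier is obtained by inserting density estimators into the Bayes rule; see [1] for labelled samples and [2] for mixtures. When $d$ is large, it is natural to replace $\xi$ by a projection $b\cdot\xi$ and to select $b$ from the data, as in projection pursuit discriminant analysis [3]. Sugakova [4] introduced such a procedure for mixtures with varying concentrations. Her main result, Theorem 3.1 of [4], says that the procedure is asymptotically optimal among all classifiers based on one projection.

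The argument in [4] is the only one for this theorem that we know of. It estimates the projected densities in the supremum norm, using a Vapnik–Chervonenkis inequality for weighted empirical measures and an analysis of integrals over hyperplanes. It then passes to the $L_1$ norm and applies an inequality of Györfi. Two of its intermediate assertions do not hold as stated (see Remark 3.2).

The proof below omits all these stages. A probability of error involves only integrals of the densities over sets. The integral of the kernel estimator over a set is a weighted sample mean of a function with values in $[0,1]$. After rounding, only $e^{O(1/\sigma_N)}=e^{o(N)}$ such functions remain, and one union bound handles all sets and all directions. We use two outside facts: Hoeffding's inequality and the continuity of translations in $L_1$.

The individual devices are classical. Discretization at the scale of the bandwidth, leading to an exponential bound without smoothness assumptions, comes from Devroye's work [5] on a single density and an identically distributed sample. The treatment of bias through translations is standard [1]. Counting functions by their rounded values goes back to [6]. Functions of a projection are covered by combining a net of directions with a net of profiles in [7], and a net of directions is combined with concentration for projected Wasserstein distances in [8]. Our last step is the usual comparison for a minimizer of empirical risk, due to Vapnik and Chervonenkis (see [9, Lemma 8.2]). Our contribution is to combine these ideas into a direct proof of the theorem; no result of [1]–[9] is used in it.

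## 2. SETTING OF THE PROBLEM

We keep the construction of [4]. Throughout, $b$ is a unit vector in $\mathbf R^d$ and $A$ is a Borel subset of $\mathbf R$. Let $\eta_k$ be a random vector with density $h_k$, and let $u_k(b,\cdot)$ be the density of $b\cdot\eta_k$.

The individual to be classified is independent of $X$ and belongs to class $k$ with a known probability $p_k$. For a Borel function $g\colon\mathbf R\to\{1,\dots,M\}$, the classifier $g(b\cdot\xi)$ errs with probability

$$L(b,g)=1-\sum_{k=1}^M p_k\int_{\{g=k\}}u_k(b,x)\,dx. \tag{1}$$

Put

$$L^*(b)=\min_g L(b,g)=1-\int_{\mathbf R}\max_k p_ku_k(b,x)\,dx,\qquad L^*=\inf_b L^*(b).$$

Thus $L^*$ is the Bayes error in a best direction $b^*$, denoted by $L_g^*(b^*)$ in [4].

Let $K$ be the density of a real random variable $\eta$, taken independent of the $\eta_k$, and let $\sigma_N>0$ be a bandwidth. The estimator of $u_k$ is

$$\hat u_k^N(b,x)=\frac1{N\sigma_N}\sum_{j=1}^N a_{j,N}^k\,K\!\left(\frac{x-b\cdot\xi_j^N}{\sigma_N}\right). \tag{2}$$

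The weights are nonrandom, may be negative, and satisfy

$$\frac1N\sum_{j=1}^N a_{j,N}^k\,w_{j,N}^l=\chi\{k=l\},\qquad k,l=1,\dots,M, \tag{3}$$

where $\chi$ denotes an indicator. In [4] they are obtained by inverting the Gram matrix of the concentrations; their explicit form plays no role here.

Define $\hat L^N(b,g)$ by (1) with $\hat u_k^N$ in place of $u_k$. Whatever the signs of the estimators, its minimum over $g$ is attained at

$$\hat g(b,x)=\arg\max_k p_k\hat u_k^N(b,x)$$

and equals

$$\hat L^N(b)=1-\int_{\mathbf R}\max_k p_k\hat u_k^N(b,x)\,dx .$$

Let $\hat b=\arg\min_b\hat L^N(b)$ and write $\hat g=\hat g(\hat b,\cdot)$. The minimum exists (see Remark 3.1), and ties may be resolved in any measurable way. By construction,

$$\hat L^N(\hat b,\hat g)\le\hat L^N(b,g)\qquad\text{for all } b \text{ and } g. \tag{4}$$

The quasi-Bayes classifier of [4] is $\hat g(\hat b\cdot\xi)$. Given $X$, its probability of error is

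$$L_{\hat g}(\hat b)=L(\hat b,\hat g).$$

## 3. MAIN RESULTS

We impose two conditions:

**(C1)** there is a constant $\tilde a$ such that $|a_{j,N}^k|\le\tilde a$ for all $j$, $k$, $N$;

**(C2)** $\sigma_N\to0$ and $N\sigma_N\to\infty$ as $N\to\infty$.

The first is condition (iv) of [4], and the second is a standing assumption there. The following theorem therefore contains Theorem 3.1 of [4]. It does not need the other four conditions of that paper: a bounded kernel with a finite first moment, the Vapnik–Chervonenkis property, bounded derivatives of the $h_k$, and $1/\sigma_N=o(N^{1/4})$.

**Theorem 3.1.** *Let (C1) and (C2) hold. For every $\varepsilon>0$ and all sufficiently large $N$,*

$$\mathsf P\bigl\{0\le L_{\hat g}(\hat b)-L^*\le(10\tilde a+8)\varepsilon\bigr\}\ge1-e^{-N\varepsilon^2}. \tag{5}$$

*In particular,*

$$\mathsf E\,L_{\hat g}(\hat b)\to L^*\qquad\text{as } N\to\infty .$$

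**Corollary 3.1.** *Under (C1) and (C2), $L_{\hat g}(\hat b)\to L^*$ in probability. The convergence is almost sure whenever the samples for different $N$ are defined on one probability space.*

The proof rests on two lemmas. For an integrable function $h$ on a Euclidean space, put

$$\omega_h(t)=\sup_{|v|\le t}\int|h(y-v)-h(y)|\,dy .$$

Continuity of translations in $L_1$ means that $\omega_h(t)\to0$ as $t\to0$. If $h$ is a density, then $\omega_h\le2$.

We shall work with the following functions, whose values lie in $[0,1]$:

$$\varphi_A(s)=\mathsf P\{s+\sigma_N\eta\in A\}=\frac1{\sigma_N}\int_AK\!\left(\frac{x-s}{\sigma_N}\right)dx,\qquad f_{b,A}(y)=\varphi_A(b\cdot y).$$

**Lemma 3.1.** *Let (C2) hold, and fix $\varepsilon,R>0$. There are nonrandom finite families $\mathcal F_N$ of Borel functions $\mathbf R^d\to[0,1]$, with $\ln|\mathcal F_N|=o(N)$, such that for all $b$ and $A$ some $\psi\in\mathcal F_N$ satisfies*

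$$|f_{b,A}(y)-\psi(y)|\le2\varepsilon+\chi\{|y|>R\},\qquad y\in\mathbf R^d. \tag{6}$$

*Proof of Lemma 3.1.* Choose $\delta>0$ with $\omega_K\bigl((R\sqrt d+1)\delta\bigr)\le\varepsilon$, and put $r=\delta\sigma_N$. Let $[t]_r$ denote $t$ rounded toward zero to a multiple of $r$; vectors are rounded coordinatewise. We round the direction, the projection, and the value of the function:

$$c=[b]_r,\qquad \psi(y)=\bigl[\varphi_A([c\cdot y]_r)\bigr]_\varepsilon\;\chi\{|y|\le R\}.$$

Let $\mathcal F_N$ consist of all functions $\psi$ obtained in this way.

Inequality (6) is trivial for $|y|>R$. For $|y|\le R$ it follows from the choice of $\delta$, because the last rounding costs at most $\varepsilon$ and

$$\bigl|b\cdot y-[c\cdot y]_r\bigr|\le(R\sqrt d+1)\,r,\qquad |\varphi_A(s)-\varphi_A(t)|\le\omega_K\bigl(|s-t|/\sigma_N\bigr).$$

Since $|c|\le1$, the function $\psi$ is determined by $c$ and the numbers $[\varphi_A(s)]_\varepsilon$ with $s\in r\mathbf Z\cap[-R,R]$. Hence

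$$|\mathcal F_N|\le(1+2/r)^d\,(1+1/\varepsilon)^{1+2R/r},$$

and $\ln|\mathcal F_N|=O(1/\sigma_N)=o(N)$. $\square$

**Lemma 3.2.** *Let (C1) and (C2) hold, and fix $\varepsilon>0$. For all sufficiently large $N$ there is an event $\Omega_N$ of probability at least $1-e^{-N\varepsilon^2}$ on which*

$$\left|\int_A\hat u_k^N(b,x)\,dx-\int_Au_k(b,x)\,dx\right|\le(5\tilde a+4)\varepsilon\qquad\text{for all } k,\ b,\ A. \tag{7}$$

We use Hoeffding's inequality in the following form.

**Theorem 3.2** ([10, Theorem 2]). *Let $Z_1,\dots,Z_N$ be independent, and let each $Z_j$ take values in a nonrandom interval of length at most $\ell$, which may depend on $j$. Then, for $\varepsilon>0$,*

$$\mathsf P\Bigl\{\Bigl|\frac1N\sum_{j=1}^N(Z_j-\mathsf EZ_j)\Bigr|>\ell\varepsilon\Bigr\}\le2e^{-2N\varepsilon^2}.$$

*Proof of Lemma 3.2.* For a bounded Borel function $f$, write

$$\hat H_k(f)=\frac1N\sum_{j=1}^Na_{j,N}^k\,f(\xi_j^N),\qquad H_k(f)=\mathsf Ef(\eta_k).$$

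By (3), $\mathsf E\hat H_k(f)=H_k(f)$. By (2), the first integral in (7) equals $\hat H_k(f_{b,A})$.

Choose $R$ such that $\mathsf P\{|\eta_k|>R\}\le\varepsilon$ for every $k$. Then also $\mathsf P\{|\xi_j^N|>R\}\le\varepsilon$ for all $j$ and $N$. Take $\mathcal F_N$ from Lemma 3.1, and let $\Omega_N$ be the event that

$$\frac1N\sum_{j=1}^N\chi\{|\xi_j^N|>R\}\le2\varepsilon\qquad\text{and}\qquad\max_{k}\max_{\psi\in\mathcal F_N}|\hat H_k(\psi)-H_k(\psi)|\le\tilde a\varepsilon .$$

The variable $a_{j,N}^k\psi(\xi_j^N)$ lies between $0$ and $a_{j,N}^k$. Hence Theorem 3.2 gives, for large $N$,

$$1-\mathsf P(\Omega_N)\le2\bigl(1+M|\mathcal F_N|\bigr)e^{-2N\varepsilon^2}\le e^{-N\varepsilon^2}.$$

Given $f=f_{b,A}$, take $\psi$ as in (6). On $\Omega_N$,

$$\begin{aligned}|\hat H_k(f)-H_k(f)|&\le|\hat H_k(f-\psi)|+|\hat H_k(\psi)-H_k(\psi)|+|H_k(\psi-f)|\\&\le4\tilde a\varepsilon+\tilde a\varepsilon+3\varepsilon .\end{aligned} \tag{8}$$

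It remains to compare $H_k(f_{b,A})$ with the second integral in (7), which is $\mathsf P\{b\cdot\eta_k\in A\}$. Since $|b|=1$, a shift of the projection is the projection of a shift:

$$H_k(f_{b,A})=\mathsf P\{b\cdot\eta_k+\sigma_N\eta\in A\}=\mathsf P\{b\cdot(\eta_k+\sigma_N\eta\, b)\in A\}.$$

Conditionally on $\eta$, the vector $\eta_k+\sigma_N\eta\, b$ has the density $h_k(\cdot-\sigma_N\eta\, b)$. Therefore

$$\bigl|H_k(f_{b,A})-\mathsf P\{b\cdot\eta_k\in A\}\bigr|\le\mathsf E\,\omega_{h_k}(\sigma_N|\eta|). \tag{9}$$

The right-hand side does not depend on $b$ or $A$, and it tends to zero by dominated convergence. For large $N$ it is at most $\varepsilon$ for every $k$. Adding (8) and (9) gives (7). $\square$

*Proof of Theorem 3.1.* Put $\Delta=(5\tilde a+4)\varepsilon$. Apply (7) to the sets $A=\{g=k\}$ and sum with the weights $p_k$. On $\Omega_N$ this gives

$$|\hat L^N(b,g)-L(b,g)|\le\Delta\qquad\text{for all } b \text{ and } g. \tag{10}$$

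Together with (4), it follows that on $\Omega_N$, for all $b$ and $g$,

$$L^*\le L(\hat b,\hat g)\le\hat L^N(\hat b,\hat g)+\Delta\le\hat L^N(b,g)+\Delta\le L(b,g)+2\Delta .$$

Taking the infimum over $b$ and $g$ proves (5). Since $0\le L_{\hat g}(\hat b)-L^*\le1$ for every sample, we obtain

$$0\le\mathsf EL_{\hat g}(\hat b)-L^*\le2\Delta+e^{-N\varepsilon^2}$$

for large $N$. Now let $N\to\infty$ and then $\varepsilon\to0$. $\square$

Corollary 3.1 follows from (5) and the Borel–Cantelli lemma.

*Remark 3.1.* Both minima over directions are attained. Indeed, continuity of translations shows that $b\mapsto\hat u_k^N(b,\cdot)$ is continuous in $L_1$. Thus $\hat L^N(b)$ is continuous on the unit sphere for every sample, and $\hat b$ exists. Minimizing over $g$ in (10) shows that $L^*(b)$ can be approximated uniformly by continuous functions. It is therefore continuous, and $b^*$ exists. Moreover, $L^*\le L^*(\hat b)\le L_{\hat g}(\hat b)$. By compactness, the distance from $\hat b$ to the set of best directions tends to zero in both senses of Corollary 3.1.

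*Remark 3.2.* Two steps of the argument in [4] had to be replaced, for the following reasons.

First, Lemma 3.1 of [4] asserts that $\mathsf E\sup_{b,x}|\hat u_k^N(b,x)-u_k(b,x)|\to0$. Let $q$ be a smooth density on $\mathbf R$ supported in $[0,1]$, and take $d=2$ and

$$h_k(y_1,y_2)=\frac13\sum_{n=1}^\infty2^{-n}\,q\bigl(2^n(y_1-n)\bigr)\,q(3^{-n}y_2).$$

The summands have disjoint supports and integrals $(3/4)^n$, and $h_k$ is a density with bounded first partial derivatives, as required in [4]. For $b=(1,0)$, however,

$$u_k(b,x)=\frac13\sum_{n=1}^\infty(3/2)^n\,q\bigl(2^n(x-n)\bigr)$$

is continuous and unbounded. With a bounded kernel, the supremum above is thus infinite for every $N$.

Second, the final step in [4] uses the inequality $L_{\hat g}(\hat b)\le\hat L^N(\hat b)$. Let $M=2$, $h_1=h_2$, and $p_1=p_2=1/2$. Every classifier then has error $1/2$. Each $\hat u_k^N(b,\cdot)$ integrates to one by (3), so

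$$\hat L^N(\hat b)=\frac12-\frac14\int_{\mathbf R}\bigl|\hat u_1^N(\hat b,x)-\hat u_2^N(\hat b,x)\bigr|\,dx .$$

The inequality fails whenever the two estimators differ in $L_1$. The two-sided bound (10) makes it unnecessary.

## 4. CONCLUDING REMARKS

We have derived Sugakova's theorem from a count of rounded functions and one union bound, with no regularity assumptions on the densities or the kernel. For $d=M=1$ and unit weights, Lemma 3.2 gives the $L_1$ consistency of the ordinary kernel estimator, for which (C2) is necessary [5]. The bandwidth condition in that lemma therefore cannot be weakened. The value of $N$ from which (5) holds depends on the tails of the $h_k$ and on the moduli $\omega_{h_k}$ and $\omega_K$, so no rate uniform over all densities is claimed.
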